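\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cw}{{\scriptstyle\mathcal{W}}}
\newcommand{\bcw}{\boldsymbol{\cw}}
\newcommand{\bcH}{\boldsymbol{\mathcal{H}}}
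\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{Learning over Multitask Graphs:\\ A Short Derivation of the Steady-State Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nassif, Vlaski, Richard, and Sayed expressed the steady-state mean-square deviation of a multitask diffusion strategy through the eigenvalues and eigenvectors of the graph Laplacian. Their derivation spans a two-part paper. This work gives a short, self-contained proof of their theorem, including the stability analysis. A shift of the origin removes the bias term from the error recursion, and a rescaling makes its coefficient matrix symmetric. The mean-square deviation is then the sum of a geometric series, and the spectral expression follows from the resolvent identity. The estimates are uniform in the regularization strength, and they identify the remainder in the theorem exactly.
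\end{abstract}

\section{Introduction}

In a multitask network, agents learn different but related models from streaming data. When the models vary smoothly over the graph, the agents can be coupled by a Laplacian regularizer of strength $\eta$. A diffusion strategy for this problem, with step-size $\mu$, was studied in the two-part work~\cite{part1,part2}; see~\cite{survey} for an overview and~\cite{wan} for an extension to learned graphs. The main performance result, \cite[Theorem~1]{part2}, gives the network mean-square deviation (MSD) as a sum over the Laplacian spectrum, up to a remainder of order $\mu/(1+\eta)$.

The only proof of this theorem that we know is the original one. It locates the fixed point of the noiseless algorithm, estimates its bias, and bounds the second and fourth-order error moments~\cite{part1}. It then builds an auxiliary linear model, proves that this model is stable and close to the algorithm, and estimates, block by block, the inverse of an $(MN)^2\times(MN)^2$ matrix, where $N$ is the number of agents and $M$ is the model dimension~\cite[Appendices~A--G]{part2}. Related results address other settings. For a single agent, the small step-size covariance is classical~\cite{kushner,pflug}, and the MSD is $\frac{\mu}{2}\tr(H^{-1}R)$ for Hessian $H$ and noise covariance $R$~\cite{sayed}. For single-task networks, \cite{larsson} obtains error bounds from contractions and mean Hessians, while \cite{versini} extends the Markov chain expansions of~\cite{dieuleveut} under i.i.d.\ noise. Both works use a combination matrix that does not depend on $\mu$. In the multitask strategy, its spectral gap is of order $\mu\eta$ and closes as $\mu\to0$.

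In this paper we prove the theorem directly from its assumptions, by means of two changes of variable. The first makes the fixed point and its bias unnecessary, and reduces stability to one scalar inequality. The second replaces the large matrix inversion by a geometric series. No auxiliary model is introduced. We keep from~\cite{sayed,part2} the plan of justifying a linearization by a fourth-order moment bound, and the way local smoothness conditions are extended to global ones. These steps are proved here as well, so that no result from the cited works is used.

\noindent\textbf{Notation.} Boldface letters are random. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\bx\|_{L^p}=(\E\|\bx\|^p)^{1/p}$. Inequalities between symmetric matrices refer to the semi-definite order. The symbols $\col\{\cdot\}$, $\diag\{\cdot\}$, and $\otimes$ stand for block columns, block diagonal matrices, and the Kronecker product. The letter $c$ is a positive constant that may change from one occurrence to the next. Neither $c$, nor the constants in $O(\cdot)$, nor the threshold in ``for small $\mu$'' depend on $\mu$, $\eta$, or the time $i$. A statement holds for $i\gg1$ if it holds beyond some time, which may depend on $\mu$ and $\eta$.

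\section{Multitask inference under a smoothness prior}

\subsection{Problem formulation and adaptive strategy}
Let $L$ be the Laplacian of a connected, undirected graph on $N$ nodes with positive edge weights. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, with orthonormal eigenvectors $v_1,\dots,v_N$. Agent $k$ has a cost $J_k:\mathbb{R}^M\to\mathbb{R}$. With $\cw=\col\{w_k\}_{k=1}^N$ and $\cL=L\otimes I_M$, the network seeks
\begin{equation}
\label{eq:problem}
\cw^o_\eta=\col\{w^o_{k,\eta}\}_{k=1}^N\triangleq\arg\min_{\cw}\ \sum_{k=1}^NJ_k(w_k)+\frac{\eta}{2}\,\cw^\top\cL\cw,\qquad\eta\ge0.
\end{equation}
At time $i$, agent $k$ observes the noisy gradient $\nabla J_k(\cdot)-\bs_{k,i}(\cdot)$. In the strategy of~\cite{part1}, each agent takes a gradient step and then combines the result with those of its neighbors. The iterates $\bcw_i=\col\{\bw_{k,i}\}_{k=1}^N$ obey
\begin{equation}
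\label{eq:algorithm}
\bcw_i=\cC\big(\bcw_{i-1}-\mu\,g(\bcw_{i-1})+\mu\,\bs_i\big),\qquad\cC\triangleq I-\mu\eta\cL,
\end{equation}
where $g(\cw)\triangleq\col\{\nabla J_k(w_k)\}_{k=1}^N$ and $\bs_i\triangleq\col\{\bs_{k,i}(\bw_{k,i-1})\}_{k=1}^N$. Performance is measured by
\begin{equation}
\label{eq:msd}
\mathrm{MSD}\triangleq\mu\lim_{\mu\to0}\Big(\limsup_{i\to\infty}\frac{1}{\mu N}\,\E\|\be_i\|^2\Big),\qquad\be_i\triangleq\bcw_i-\cw^o_\eta.
\end{equation}

\subsection{Summary of main results}
Let $H_{k,\eta}=\nabla^2J_k(w^o_{k,\eta})$, and let $R_{s,k,\eta}$ be the limiting noise covariance at $w^o_{k,\eta}$ (see Assumption~\ref{as:cov}). Set
\begin{equation}
\cH\triangleq\diag\{H_{k,\eta}\}_{k=1}^N,\qquad\cS\triangleq\diag\{R_{s,k,\eta}\}_{k=1}^N,\qquad\cK\triangleq\cH+\eta\cL,
\end{equation}
so that $\cK$ is the Hessian of the cost~\eqref{eq:problem} at its minimizer. We will show that $\mathrm{MSD}=\frac{\mu}{2N}\tr(\cK^{-1}\cS)$, which is the single-agent formula applied to that cost and divided by $N$. Discarding the off-diagonal blocks of $\cK$ in the Laplacian eigenbasis turns the trace into
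\begin{equation}
\label{eq:Phi}
\Phi_\eta\triangleq\sum_{m=1}^N\tr\left(\Big(\sum_{k=1}^N[v_m]_k^2H_{k,\eta}+\eta\lambda_mI\Big)^{-1}\Big(\sum_{k=1}^N[v_m]_k^2R_{s,k,\eta}\Big)\right)
\end{equation}
and changes it by $O(1/(1+\eta))$. These two facts yield \cite[Theorem~1]{part2}, which reads
\begin{equation}
\label{eq:target}
\mathrm{MSD}=\frac{\mu}{2N}\,\Phi_\eta+\frac{O(\mu)}{O(1)+O(\eta)}.
\end{equation}

\subsection{Modeling assumptions}
We work under the conditions of~\cite{part2}, except that $\cC$ may have negative entries. Let $\cF_{i-1}$ be the $\sigma$-field generated by the iterates up to time $i-1$, and let $\E\|\bcw_0\|^4<\infty$.\footnote{The condition on $\bcw_0$ is implicit in~\cite{part2}. Condition~\eqref{eq:uncorrelated} is stated in the form in which it is used in \cite[Appendix~F]{part2}, with each noise evaluated at its own argument.}

\begin{assumption}[Strong convexity]
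\label{as:convex}
Each $J_k$ is twice differentiable, and $\nu I\le\nabla^2J_k(w)\le\delta I$ for all $w$, where $0<\nu\le\delta$.
\end{assumption}

\begin{assumption}[Gradient noise]
\label{as:noise}
For all $\cF_{i-1}$-measurable $\bw_1,\dots,\bw_N$,
\begin{align}
\E[\bs_{k,i}(\bw_k)\,|\,\cF_{i-1}]&=0,\label{eq:zeromean}\\
\E[\|\bs_{k,i}(\bw_k)\|^4\,|\,\cF_{i-1}]&\le\beta^4\|\bw_k\|^4+\sigma^4,\label{eq:fourth}\\
\E[\bs_{k,i}(\bw_k)\bs_{\ell,i}^\top(\bw_\ell)\,|\,\cF_{i-1}]&=0,\qquad k\ne\ell.\label{eq:uncorrelated}
\end{align}
\end{assumption}

\begin{assumption}[Combination matrix]
\label{as:comb}
We have $\mu\eta\lambda_N\le2$, so that $\|\cC\|\le1$.
\end{assumption}

\begin{assumption}[Smoothness of the Hessians]
\label{as:hess}
For some $\kappa\ge0$ and $\epsilon>0$, we have $\|\nabla^2J_k(w)-H_{k,\eta}\|\le\kappa\|w-w^o_{k,\eta}\|$ whenever $\|w-w^o_{k,\eta}\|\le\epsilon$.
\end{assumption}

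\begin{assumption}[Smoothness of the noise covariance]
\label{as:cov}
For $\cF_{i-1}$-measurable $\bw$, let $R_{s,k,i}(\bw)\triangleq\E[\bs_{k,i}(\bw)\bs^\top_{k,i}(\bw)\,|\,\cF_{i-1}]$. As $i\to\infty$, $R_{s,k,i}(w^o_{k,\eta})$ tends to a constant matrix $R_{s,k,\eta}$. Moreover, for some $0<\theta\le4$,
\begin{equation}
\|R_{s,k,i}(\bw)-R_{s,k,i}(w^o_{k,\eta})\|\le\kappa\|\bw-w^o_{k,\eta}\|^\theta\quad\text{whenever }\|\bw-w^o_{k,\eta}\|\le\epsilon.
\end{equation}
\end{assumption}

We put $\gamma\triangleq\frac12\min\{1,\theta\}$. The constants $\kappa,\epsilon,\theta$ are taken to be common to all $\eta$. This matters only when $\eta$ varies with $\mu$: the limit~\eqref{eq:msd} is taken at fixed $\eta$, and our bound on the remainder in~\eqref{eq:target} does not involve them.

\section{Network error dynamics}

\subsection{Shifted error recursion}
The optimality condition for~\eqref{eq:problem} is $g^o\triangleq g(\cw^o_\eta)=-\eta\cL\cw^o_\eta$. In particular $(\cw^o_\eta)^\top g^o\le0$, and strong convexity gives
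\[
\nu\|\cw^o_\eta\|^2\le(\cw^o_\eta)^\top\big(g^o-g(0)\big)\le\|\cw^o_\eta\|\,\|g(0)\|.
\]
Since $g$ is $\delta$-Lipschitz, both $\cw^o_\eta$ and $g^o$ are therefore $O(1)$, uniformly in $\eta$.

Our first change of variable is to measure the error from the point $\cC\cw^o_\eta=\cw^o_\eta+\mu g^o$:
\begin{equation}
\label{eq:shift}
\bx_i\triangleq\bcw_i-\cC\cw^o_\eta=\be_i-\mu g^o.
\end{equation}
Subtracting $\cC\cw^o_\eta$ from~\eqref{eq:algorithm} gives the exact recursion
\begin{equation}
\label{eq:x}
\boxed{\ \bx_i=\cC(\bu_{i-1}+\mu\bs_i),\qquad\bu_{i-1}\triangleq\bx_{i-1}-\mu\big(g(\bcw_{i-1})-g^o\big).\ }
\end{equation}
Let $\bcH_i\triangleq\int_0^1\nabla g(\cw^o_\eta+t\be_i)\,dt$. Then $\nu I\le\bcH_i\le\delta I$ and $g(\bcw_i)-g^o=\bcH_i\be_i$, so that
\begin{equation}
\label{eq:u}
\bu_i=(I-\mu\bcH_i)\bx_i-\mu^2\bcH_ig^o.
\end{equation}
The last term is $O(\mu^2)$ for every $\eta$. By comparison, the recursion for $\be_i$ contains the driving term $\mu^2\eta^2\cL^2\cw^o_\eta$, which can be of order $\mu$ and is the reason for the bias analysis in~\cite{part1,part2}.

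\subsection{Stability of the fourth-order error moment}
One moment bound suffices for everything that follows.

\begin{lemma}[Fourth-order stability]
\label{lem:stability}
Under Assumptions~\ref{as:convex}--\ref{as:comb}, for small $\mu$ and $i\gg1$,
\begin{equation}
\|\bx_i\|_{L^4}=O(\mu^{1/2}),\qquad\|\be_i\|_{L^4}=O(\mu^{1/2}).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stability}.
\end{proof}

\subsection{Long-term covariance recursion}
Near the solution, the coefficient matrix of~\eqref{eq:x} is $\cC(I-\mu\cH)$, which need not be symmetric. It is within $O(\mu^2)$ of $\cC(I+\mu\cH)^{-1}$, and this matrix is similar to a symmetric one. This leads to our second change of variable:
\begin{equation}
\cD\triangleq(I+\mu\cH)^{-1/2},\qquad\by_i\triangleq\cD\bx_i,\qquad\cT\triangleq\cD\cC\cD.
\end{equation}
Observe that $\cD^{\pm1}=I+O(\mu)$, that $\cT$ is symmetric, and that $\|\cT\|\le(1+\mu\nu)^{-1}$.

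\begin{lemma}[Covariance recursion]
\label{lem:covariance}
Under Assumptions~\ref{as:convex}--\ref{as:cov}, we have $\|\cS\|=O(1)$. For small $\mu$ and $i\gg1$, the matrix $\Pi_i\triangleq\E\,\by_i\by_i^\top$ satisfies
\begin{equation}
\label{eq:Pi}
\Pi_i=\cT\big(\Pi_{i-1}+\mu^2\cS+\cE_i\big)\cT,\qquad\|\cE_i\|=O(\mu^{2+\gamma}).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:covariance}.
\end{proof}

\section{Mean-square-error performance}

Because $\cT$ is symmetric, the steady-state trace in~\eqref{eq:Pi} depends only on $\cS$ and the inverses of $I-\cT$ and $I+\cT$. Our choice of $\cD$ makes both matrices explicit. From $I\mp\cT=\cD(I+\mu\cH\mp\cC)\cD$ we get
\begin{equation}
\label{eq:factor}
\boxed{\ I-\cT=\mu\,\cD\cK\cD,\qquad I+\cT=\mu\,\cD\cK'\cD,\ }
\end{equation}
where $\cK'\triangleq\cH+\frac2\mu I-\eta\cL$. Under Assumptions~\ref{as:convex} and~\ref{as:comb}, $\cK\ge\nu I$ and $\cK'\ge\nu I$.

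\begin{lemma}[Steady-state performance]
\label{lem:steady}
Under Assumptions~\ref{as:convex}--\ref{as:cov}, for small $\mu$ and $i\gg1$,
\begin{equation}
\label{eq:steady}
\E\|\be_i\|^2=\frac\mu2\tr(\cK^{-1}\cS)+\frac\mu2\tr\big((\cK')^{-1}\cS\big)+O(\mu^{1+\gamma}).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:steady}.
\end{proof}

\begin{theorem}[Network MSD]
\label{thm:main}
Under Assumptions~\ref{as:convex}--\ref{as:cov}, for every $\eta\ge0$ the limit in~\eqref{eq:msd} exists, and
\begin{equation}
\label{eq:main}
\mathrm{MSD}=\frac{\mu}{2N}\tr(\cK^{-1}\cS)=\frac{\mu}{2N}\,\Phi_\eta+\mu\rho_\eta.
\end{equation}
Here $\Phi_\eta$ is the spectral sum~\eqref{eq:Phi} and, with $h_\eta\triangleq\max_{k,\ell}\|H_{k,\eta}-H_{\ell,\eta}\|\le\delta$,
\begin{equation}
\label{eq:rho}
|\rho_\eta|\le\frac{N\delta\,h_\eta\tr(\cS)}{2\nu^2(\nu+\eta\lambda_2)}=\frac{O(1)}{\nu+\eta\lambda_2}
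\end{equation}
(for $N=1$, $\rho_\eta=0$). Moreover, for fixed $\tau>0$ and small $\mu$, uniformly over all $\eta$ with $\mu\eta\lambda_N\le2-\tau$,
\begin{equation}
\label{eq:uniform}
\limsup_{i\to\infty}\frac1N\,\E\|\be_i\|^2=\frac{\mu}{2N}\,\Phi_\eta+\mu\rho_\eta+O(\mu^{1+\gamma}).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Relations~\eqref{eq:main} and~\eqref{eq:rho} establish~\eqref{eq:target} with an explicit constant, and the exponent $1+\gamma$ matches that of \cite[Lemma~5]{part2}. The special cases discussed in~\cite{part2} can be read off directly. If all agents have the same Hessian, then $h_\eta=0$ and the remainder vanishes. For $\eta=0$, the first equality in~\eqref{eq:main} gives the non-cooperative value $\frac{\mu}{2N}\sum_k\tr(H_{k,0}^{-1}R_{s,k,0})$. For large $\eta$, the term $m=1$ of~\eqref{eq:Phi} has the single-task form, and all other contributions to the MSD are $O(\mu/\eta)$.

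Relation~\eqref{eq:uniform} covers the coupling $\eta=\mu^{-\alpha}$, $\alpha>0$, considered in~\cite{part2}, for which $\mu\rho_\eta=O(\mu^{1+\alpha})$. It applies when $\alpha<1$, and when $\alpha=1$ and $\lambda_N<2$. The only other case that Assumption~\ref{as:comb} allows as $\mu\to0$ is $\alpha=1$ with $\lambda_N=2$. There Lemma~\ref{lem:steady} still holds, but~\eqref{eq:uniform} can fail, as the first example below shows.

\section{Illustrative examples}
Take $M=1$ and two agents joined by an edge of unit weight, so that $\lambda_2=2$. Let $J_k(w)=H_kw^2/2$, and let the noises be independent standard Gaussian variables. Then $\cw^o_\eta=0$ and $\cS=I$.

\subsection{Uniform Hessians}
Let $H_1=H_2=1$ and $\eta=1/\mu$. The matrix $\cC$ swaps the two coordinates, so $\E\|\be_i\|^2=(1-\mu)^2\E\|\be_{i-1}\|^2+2\mu^2$ and $\frac12\E\|\be_i\|^2\to\mu/(2-\mu)$. On the other hand, $\rho_\eta=0$ and $\frac\mu4\Phi_\eta=\frac\mu4+O(\mu^2)$. The missing $\mu/4$ comes from the term in $\cK'$ in~\eqref{eq:steady}. Hence~\eqref{eq:uniform} cannot be extended to $\tau=0$.

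\subsection{Varying Hessians}
Let $H_1=1$ and $H_2=3$. Then
\[
\tr(\cK^{-1}\cS)=\frac{4+2\eta}{3+4\eta},\qquad\Phi_\eta=\frac{4+2\eta}{4+4\eta},\qquad\rho_\eta=\frac{2+\eta}{8(1+\eta)(3+4\eta)}.
\]
Hence the order $\mu/(1+\eta)$ of the remainder in~\eqref{eq:target} is attained.

\section{Conclusion}
We gave a direct proof of the MSD theorem of~\cite{part2}. After a shift and a rescaling, the multitask strategy follows a symmetric linear recursion up to a negligible perturbation, uniformly in the regularization strength. Its MSD is given by the classical trace formula for the regularized cost, and the spectral expression is the block diagonal approximation of that formula in the Laplacian eigenbasis.

\appendices

\section{Proof of Lemma~\ref{lem:stability}}
\label{app:stability}
For vectors $a$ and $b$, expand $(\|a\|^2+2a^\top b+\|b\|^2)^2$ and use $|a^\top b|\le\|a\|\|b\|$ and $4\|a\|\|b\|^3\le2\|a\|^2\|b\|^2+2\|b\|^4$. This gives the following bound, which is also used in~\cite{sayed}:
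\[
\|a+b\|^4\le\|a\|^4+4\|a\|^2a^\top b+8\|a\|^2\|b\|^2+3\|b\|^4.
\]
Let $\ba,\bb\in L^4$ with $\E[\bb\,|\,\ba]=0$. The second term then has zero mean, and by the Cauchy--Schwarz inequality the other terms have total mean at most $(\|\ba\|_{L^4}^2+4\|\bb\|_{L^4}^2)^2$. Thus
\begin{equation}
\label{eq:L4}
\|\ba+\bb\|_{L^4}^2\le\|\ba\|_{L^4}^2+4\|\bb\|_{L^4}^2.
\end{equation}
(Martingale inequalities of this form are well known; see, e.g.,~\cite{ricard}.)

Let $p_i\triangleq\|\bx_i\|_{L^4}^2$ and $\mu\le1/\delta$. By~\eqref{eq:u} and the convexity of the square, with weights $1-\mu\nu$ and $\mu\nu$,
\[
\|\bu_i\|_{L^4}^2\le\big((1-\mu\nu)\sqrt{p_i}+c\mu^2\big)^2\le(1-\mu\nu)p_i+c\mu^3.
\]
Since $\bcw_{i-1}=\bx_{i-1}+O(1)$, condition~\eqref{eq:fourth} gives $\|\bs_i\|_{L^4}^2\le c(1+p_{i-1})$. Apply~\eqref{eq:L4} to~\eqref{eq:x}, using~\eqref{eq:zeromean} and $\|\cC\|\le1$. By induction every $p_i$ is finite, and for small $\mu$,
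\[
p_i\le(1-\mu\nu+c\mu^2)\,p_{i-1}+c\mu^2\le(1-\mu\nu/2)\,p_{i-1}+c\mu^2.
\]
Hence $\limsup_ip_i\le2c\mu/\nu$. The bound on $\be_i$ follows from~\eqref{eq:shift}.

\section{Proof of Lemma~\ref{lem:covariance}}
\label{app:covariance}
We treat the drift first. If $\|\be_i\|\le\epsilon$, then $\|\bcH_i-\cH\|\le\kappa\|\be_i\|$ by Assumption~\ref{as:hess}. Otherwise, $\|\bcH_i-\cH\|\le\delta\le(\delta/\epsilon)\|\be_i\|$. Since $\cD^2=I-\mu\cH+O(\mu^2)$, it follows from~\eqref{eq:u} that $\br_i\triangleq\bu_i-\cD^2\bx_i$ satisfies
\[
\|\br_i\|\le c\mu\|\be_i\|\|\bx_i\|+c\mu^2(1+\|\bx_i\|).
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:stability} give
\begin{equation}
\label{eq:r}
\|\br_i\|_{L^2}=O(\mu^2),\qquad i\gg1.
\end{equation}

Next we treat the noise. By~\eqref{eq:fourth} and Jensen's inequality, $\|R_{s,k,i}(\bw)\|\le\beta^2\|\bw\|^2+\sigma^2$. Hence $\|\cS\|=O(1)$, and $\E R_{s,k,i}(w^o_{k,\eta})\to R_{s,k,\eta}$ by bounded convergence. Furthermore,
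\[
\|R_{s,k,i}(\bw_{k,i-1})-R_{s,k,i}(w^o_{k,\eta})\|\le\kappa\|\be_{i-1}\|^\theta+c\|\be_{i-1}\|^2.
\]
For $\|\be_{i-1}\|\le\epsilon$ this follows from Assumption~\ref{as:cov}. Otherwise, the left side is at most $c(1+\|\be_{i-1}\|^2)\le c(\epsilon^{-2}+1)\|\be_{i-1}\|^2$. Since $\theta\le4$, Lemma~\ref{lem:stability} shows that the right side has mean $O(\mu^{\theta/2}+\mu)$. The off-diagonal blocks of $\E\,\bs_i\bs_i^\top$ vanish by~\eqref{eq:uncorrelated}, so
\begin{equation}
\label{eq:s}
\E\,\bs_i\bs_i^\top=\cS+O(\mu^\gamma),\qquad i\gg1.
\end{equation}

Now multiply~\eqref{eq:x} by $\cD$ to obtain
\[
\by_i=\cT\big(\by_{i-1}+\cD^{-1}\br_{i-1}+\mu\,\cD^{-1}\bs_i\big),
\]
and compute the second-moment matrix of the bracket. Its first two terms are $\cF_{i-1}$-measurable, and hence uncorrelated with the third. By~\eqref{eq:r} and $\|\by_{i-1}\|_{L^2}=O(\mu^{1/2})$, they contribute $\Pi_{i-1}+O(\mu^{5/2})$. By~\eqref{eq:s} and $\cD^{-1}=I+O(\mu)$, the third contributes $\mu^2\cS+O(\mu^{2+\gamma})$. Since $\gamma\le1/2$, this proves~\eqref{eq:Pi}.

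\section{Proof of Lemma~\ref{lem:steady}}
\label{app:steady}
The matrix $\Pi\triangleq\mu^2\sum_{n\ge1}\cT^n\cS\cT^n$ satisfies $\Pi=\cT(\Pi+\mu^2\cS)\cT$. Subtracting this from~\eqref{eq:Pi} gives
\[
\|\Pi_i-\Pi\|\le(1+\mu\nu)^{-2}\big(\|\Pi_{i-1}-\Pi\|+c\mu^{2+\gamma}\big),
\]
so $\|\Pi_i-\Pi\|=O(\mu^{1+\gamma})$ for $i\gg1$. Since $\be_i=\cD^{-1}\by_i+\mu g^o$ and $\|\by_i\|_{L^2}=O(\mu^{1/2})$, we also have $\|\be_i-\by_i\|_{L^2}=O(\mu)$. Therefore,
\[
\E\|\be_i\|^2=\tr(\Pi_i)+O(\mu^{3/2})=\tr(\Pi)+O(\mu^{1+\gamma}).
\]
Using the cyclic property of the trace, summing the geometric series, and inserting~\eqref{eq:factor}, we find
\begin{align*}
\tr(\Pi)=\mu^2\tr\Big(\sum_{n\ge1}\cT^{2n}\cS\Big)
&=\frac{\mu^2}{2}\tr\Big(\big[(I-\cT)^{-1}+(I+\cT)^{-1}-2I\big]\cS\Big)\\
&=\frac\mu2\tr\Big(\big[\cK^{-1}+(\cK')^{-1}\big]\cD^{-1}\cS\cD^{-1}\Big)-\mu^2\tr(\cS).
\end{align*}
Both $\cK^{-1}$ and $(\cK')^{-1}$ have norm at most $1/\nu$, and $\cD^{-1}\cS\cD^{-1}=\cS+O(\mu)$. This proves~\eqref{eq:steady}.

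\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Define $\rho_\eta\triangleq\frac1{2N}\big(\tr(\cK^{-1}\cS)-\Phi_\eta\big)$. If $\mu\eta\lambda_N\le2-\tau$, then $\cK'\ge(\tau/\mu)I$, and the second term in~\eqref{eq:steady} is $O(\mu^2/\tau)$. This proves~\eqref{eq:uniform}. For fixed $\eta$, the condition holds with $\tau=1$ once $\mu$ is small. Dividing~\eqref{eq:uniform} by $\mu$ and letting $\mu\to0$ proves~\eqref{eq:main}.

It remains to bound $\rho_\eta$. The orthogonal projections $\cP_m\triangleq v_mv_m^\top\otimes I_M$ sum to $I$ and satisfy $\cL\cP_m=\lambda_m\cP_m$. Let
\[
\cK_0\triangleq\sum_{m=1}^N\cP_m\cK\cP_m=\sum_{m=1}^Nv_mv_m^\top\otimes\Big(\sum_{k=1}^N[v_m]_k^2H_{k,\eta}+\eta\lambda_mI\Big).
\]
This matrix is inverted by inverting each bracket. Hence $\tr(\cK_0^{-1}\cS)=\Phi_\eta$ and $\|\cP_n\cK_0^{-1}\|\le(\nu+\eta\lambda_n)^{-1}$. The resolvent identity reads
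\begin{equation}
\label{eq:resolvent}
\cK_0^{-1}-\cK^{-1}=\cK^{-1}(\cK-\cK_0)\cK_0^{-1}=\sum_{m\ne n}(\cK^{-1}\cP_m)(\cP_m\cH\cP_n)(\cP_n\cK_0^{-1}).
\end{equation}
For $m\ne n$, the middle factor equals $\cP_m(\cH-I_N\otimes H_{1,\eta})\cP_n$, so its norm is at most $h_\eta$. For the first factor, multiply $(\nu+\eta\lambda_m)\cP_m=\cK\cP_m-(\cH-\nu I)\cP_m$ on the left by $\cK^{-1}$ to get
\[
(\nu+\eta\lambda_m)\,\|\cK^{-1}\cP_m\|\le1+\frac{\delta-\nu}{\nu}=\frac\delta\nu.
\]
At least one of two distinct indices $m,n$ exceeds $1$. Each of the fewer than $N^2$ terms in~\eqref{eq:resolvent} therefore has norm at most
\[
\frac{\delta\,h_\eta}{\nu(\nu+\eta\lambda_m)(\nu+\eta\lambda_n)}\le\frac{\delta\,h_\eta}{\nu^2(\nu+\eta\lambda_2)}.
\]
Finally, $|\tr(X\cS)|\le\|X\|\tr(\cS)$ for every matrix $X$, because $\cS\ge0$. Taking $X=\cK_0^{-1}-\cK^{-1}$ proves~\eqref{eq:rho}.

\end{document}
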